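\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{corollary}[equation]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}

\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\ct}{ct}
\DeclareMathOperator{\diam}{diam}

\title{A short proof that persistent homology detects curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Bubenik, Hull, Patel and Whittle showed that the largest \v Cech persistence of three points at a given scale determines the curvature of a surface of constant curvature. We give a short, self-contained proof. Its geometric part is one rearrangement of the law of cosines, applied three times, and it treats the hyperbolic, Euclidean and spherical cases together. Instead of finding the smallest disk that contains a triangle, we write down a disk that is small enough, with its center on the bisector of the angle opposite the shortest side.
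\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Persistent homology records the scales at which holes open and close in a union of growing balls. Those scales depend on the geometry of the space in which the balls grow. Bubenik, Hull, Patel and Whittle~\cite{BHPW} showed that three balls are already enough to measure curvature, so that even a very short bar may carry geometric information. Here we give a simpler proof of their theorem.

\subsection{Theoretical results: one bar determines the curvature}

As in~\cite{BHPW}, we work on the complete, simply connected surface $M_K$ of constant curvature $K$. By a \emph{triangle} we mean a set $T$ of three distinct points of $M_K$. Its \v Cech bar code in degree one consists of a single, possibly empty, interval $[b(T),d(T))$. The persistence of this interval may be measured by either of
\[
 p(T)=\frac{d(T)}{b(T)},\qquad \ell(T)=d(T)-b(T).
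\]
For $a>0$ let $K_a=(2\pi/3a)^2$. This is the largest curvature for which there is an equilateral triangle of side $a$.

\begin{theorem}\label{thm:main}
Fix $a>0$ and let $K$ range over $(-\infty,K_a]$.
\begin{enumerate}
\item[(a)] Among triangles in $M_K$ of diameter $a$, both $p$ and $\ell$ are maximized precisely by the equilateral triangles. Both maxima are continuous and strictly increasing, and hence invertible, functions of $K$.
\item[(b)] Among triangles in $M_K$ of diameter at most $a$, the maximum of $\ell$ is the same as in \textup{(a)}, and so is the maximum of $p$ when $K\ge0$. When $K<0$, the ratio $p$ has no maximum, and its supremum is $2/\sqrt3$.
\end{enumerate}
\end{theorem}

Thus, under every one of these conventions, the maximum persistence is an invertible function of $K$ wherever it exists. This contains \cite[Theorem 1.1]{BHPW}. We separate (a) from (b) because that theorem is worded for distances at most a constant, while its proof compares the ratios $p$ of triangles with equal diameter. Part (b) shows that the distinction matters only for $p$ in negative curvature, where the diameter does have to be fixed. The proof in~\cite{BHPW} assumes $K<K_a$, and our range cannot be enlarged (Remark~\ref{rem:range}). We also recover the formula for the maximum (Theorem~\ref{thm:formula}).

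\subsection{The idea of the proof}

Consider a Euclidean triangle of diameter $a$. Its smallest angle is at most $\pi/3$. Walk a distance $a/\sqrt3$ from that vertex along the angle bisector. The point reached is within $a/\sqrt3$ of all three vertices, so $d(T)\le a/\sqrt3$.

Both steps come down to deciding which of two points is nearer to a third. On $M_K$ a single inequality decides this for every $K$ (Lemma~\ref{lem:nearer}). We use it once to bound the angle, once to check that the disk contains the triangle, and once to see that no smaller disk contains an equilateral triangle.

\subsection{Related work}

The proof in \cite[Section 3]{BHPW} first characterizes the triangles with a nonempty bar as those with an interior circumcenter. It then deforms such a triangle into an isosceles one, and that into an equilateral one, following the circumcenter at each stage.

The resulting bound on $d(T)$ is the three-point case of Jung's theorem~\cite{Jung}, which was extended to spherical and hyperbolic spaces by Dekster~\cite{Dekster95}, and to spaces of curvature bounded above by Dekster~\cite{Dekster97} and Lang and Schroeder~\cite{LS}. So neither the bound nor its value is new. The shortest proofs in nonzero curvature that we know are those of B\"or\"oczky and Sagmeister \cite[Lemma 3.1]{BS}, who assume diameter less than $\pi/2$ on the unit sphere, and of Pass \cite[Theorem 13]{Pass}; see also \cite[Section 5]{WZ} for the hyperbolic plane. They apply to much more general sets than ours. They start from the center of a smallest enclosing ball and establish an optimality condition there, by convex separation or by a first variation. From it they extract two contact points that subtend a large angle, and they finish with the law of cosines. Our proof needs only this last ingredient. It uses no circumcenter, deformation, convexity or optimality condition, and the same few lines give the equality case and the full spherical range.

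For $K=0$, the sharp bound $p(T)\le2/\sqrt3$ appears in \cite[Theorem 6.1]{GHO}. The idea of exhibiting an enclosing disk is classical in that case: one takes the circumscribed disk of the equilateral triangle erected on the longest side (see, for example,~\cite{Putnam}). Lemma~\ref{lem:nearer} is the classical polar equation of a perpendicular bisector, written as an inequality, and Corollary~\ref{cor:increasing} uses the comparison of logarithmic derivatives familiar from Sturm's theory. G\'omez and M\'emoli~\cite{GM} detect curvature in a similar spirit using Vietoris--Rips complexes of four points. Our proofs do not rely on any of these works.

\section{Background}\label{sec:background}

We need only the definition of the \v Cech complex and elementary trigonometry. For the surfaces $M_K$ and their laws of cosines, see \cite[Chapter I.2]{BH}.

\subsection{The bar of a triangle}

Write $|XY|$ for distance in $M_K$. A set of vertices spans a simplex of the \v Cech complex at scale $t$ when the closed disks of radius $t$ about them have a common point. A complex on three vertices has nonzero first homology exactly when it contains all three edges but not the $2$-simplex. Hence
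\[
 b(T)=\tfrac12\diam T,\qquad d(T)=\min_{X\in M_K}\,\max_{V\in T}|XV|.
\]

\subsection{Trigonometry in constant curvature}

Let $L=\pi/\sqrt K$ if $K>0$, and let $L=\infty$ otherwise. With $k=\sqrt{|K|}$, define for $0<t<L$
\[
 \sn_K t=\begin{cases}k^{-1}\sinh kt&\text{if }K<0\\ t&\text{if }K=0\\ k^{-1}\sin kt&\text{if }K>0,\end{cases}
 \qquad
 \ct_K t=(\log\sn_K t)'=\begin{cases}k\coth kt&\text{if }K<0\\ 1/t&\text{if }K=0\\ k\cot kt&\text{if }K>0.\end{cases}
\]
We drop the subscript when $K$ is fixed. The Pythagorean and double angle identities read
\begin{equation}\label{eq:identities}
 \ct^2 t+K=\frac1{\sn^2 t},\qquad 2\ct(t/2)\ct t=\ct^2(t/2)-K.
\end{equation}

The function $\ct_K t$ is strictly decreasing in $t$, and it is positive exactly when $t<L/2$. It is also strictly decreasing in $K$. Indeed, $t\ct_K t$ equals $u\coth u$, $1$ or $u\cot u$, where $u=kt$. The first of these increases from $1$ and the last decreases from $1$, because their derivatives have the signs of $\sinh 2u-2u$ and $\sin 2u-2u$.

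The condition $K\le K_a$ says that $a\le 2L/3$. Under this condition $M_K$ contains an equilateral triangle of side $a$. To obtain one, place three equally spaced points on a circle and let the radius grow from $0$ to $L/2$; their mutual distance passes continuously from $0$ to $2L/3$.

\section{Persistence of triangles}\label{sec:triangles}

In this section we find the latest death among triangles of a given diameter, compute it, and show that it increases with the curvature. Throughout, $a>0$ and $K\le K_a$. Angles take values in $[0,\pi]$, and collinear points are allowed.

\subsection{The nearer of two points}

\begin{lemma}\label{lem:nearer}
Let $C,Q,X\in M_K$, where $q=|CQ|$ and $x=|CX|$ lie in $(0,L)$, and let $\theta=\angle QCX$. Then
\[
 |XQ|\le|XC|\quad\Longleftrightarrow\quad \ct x\le\ct(q/2)\cos\theta,
\]
and equality on one side is equivalent to equality on the other.
\end{lemma}

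\begin{proof}
After rescaling, $K$ is $-1$, $0$ or $1$. The respective laws of cosines can be written as
\begin{align*}
 \cosh x-\cosh|XQ|&=\sinh x\sinh q\cos\theta-(\cosh q-1)\cosh x,\\
 x^2-|XQ|^2&=2xq\cos\theta-q^2,\\
 \cos|XQ|-\cos x&=\sin x\sin q\cos\theta-(1-\cos q)\cos x.
\end{align*}
Each left side has the sign of $x-|XQ|$. Each right side is $\ct(q/2)\cos\theta-\ct x$ times a positive factor, namely $(\cosh q-1)\sinh x$, $q^2x$ or $(1-\cos q)\sin x$.
\end{proof}

\subsection{The triangles that die last}

Note that $\ct(a/2)>0$. By the equality case of Lemma~\ref{lem:nearer}, every angle of an equilateral triangle of side $a$ equals the number $\alpha\in(0,\pi]$ given by
\begin{equation}\label{eq:alpha}
 \ct a=\ct(a/2)\cos\alpha.
\end{equation}
Since $\cos\alpha<\cos(\alpha/2)<1$, there is a unique $r\in(a/2,a)$ with
\begin{equation}\label{eq:r}
 \ct r=\ct(a/2)\cos(\alpha/2).
\end{equation}
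The right side is nonnegative, so $r\le L/2$.

\begin{theorem}\label{thm:extremal}
Every triangle $T\subset M_K$ of diameter $a$ satisfies $d(T)\le r$, with equality if and only if $T$ is equilateral.
\end{theorem}

\begin{figure}[h]
\centering
\begin{tikzpicture}[scale=0.95]
 \coordinate (C) at (0,0);
 \coordinate (B) at (4,0);
 \coordinate (A) at (50:3.5);
 \coordinate (O) at (25:2.2068);
 \draw (C)--(B)--(A)--cycle;
 \draw[blue] (O) circle [radius=2.2068];
 \draw[dashed] (C)--(O);
 \foreach \P in {A,B,C,O} \fill (\P) circle [radius=0.05];
 \node[left] at (C) {$C$};
 \node[right] at (B) {$B$};
 \node[right] at (A) {$A$};
 \node[right] at (O) {$O$};
 \node[below] at (2,0) {$a$};
 \node[above] at (25:1.5) {$\rho$};
\end{tikzpicture}
\caption{An enclosing disk centered on the angle bisector at $C$.}\label{fig:disk}
\end{figure}

\begin{proof}
Label the vertices so that $a=|BC|\ge|AC|\ge|AB|$, and let $\gamma$ be the angle at $C$. Since $|AB|\le|AC|$, Lemma~\ref{lem:nearer} with $Q=B$ and $X=A$ gives
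\[
 \ct(a/2)\cos\gamma\ \ge\ \ct|AC|\ \ge\ \ct a\ =\ \ct(a/2)\cos\alpha.
\]
So $\gamma\le\alpha$, with equality only if $|AB|=|AC|=a$.

Consequently there is a $\rho\in[a/2,r]$ with $\ct\rho=\ct(a/2)\cos(\gamma/2)$, and $\rho<r$ unless $T$ is equilateral. Let $O$ be the point at distance $\rho$ from $C$ along a ray that bisects the angle at $C$. See Figure~\ref{fig:disk}. For $Q\in\{A,B\}$ we have $|CQ|\le a$ and $\angle QCO=\gamma/2\le\pi/2$, so
\[
 \ct\rho\le\ct(|CQ|/2)\cos\angle QCO.
\]
By Lemma~\ref{lem:nearer}, $|OQ|\le|OC|=\rho$. Thus $d(T)\le\rho$.

It remains to show that $d(T)\ge r$ when $T$ is equilateral. Suppose that some point $X$ is at distance less than $r$ from every vertex, and relabel so that $C$ is a vertex farthest from $X$. Since $\angle ACX+\angle XCB\ge\angle ACB=\alpha$, some $Q\in\{A,B\}$ has $\angle QCX\ge\alpha/2$. As $|XQ|\le|XC|$, Lemma~\ref{lem:nearer} gives
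\[
 \ct|XC|\le\ct(a/2)\cos(\alpha/2)=\ct r.
\]
So $|XC|\ge r$, a contradiction.
\end{proof}

\subsection{Equilateral triangles and curvature}

We now write $r=r(K,a)$ and let the parameters vary.

\begin{theorem}\label{thm:formula}
An equilateral triangle of side $a$ in $M_K$ has bar $[a/2,r)$, where
\begin{equation}\label{eq:sine}
 \sn_K r=\frac2{\sqrt3}\sn_K\frac a2.
\end{equation}
Its ratio $p$ is therefore $F(Ka^2)$, where, with $u=\frac12\sqrt{|z|}$,
\[
 F(z)=\begin{cases}
 u^{-1}\operatorname{arsinh}\bigl(\frac2{\sqrt3}\sinh u\bigr)&\text{if }z<0\\[2pt]
 \frac2{\sqrt3}&\text{if }z=0\\[2pt]
 u^{-1}\arcsin\bigl(\frac2{\sqrt3}\sin u\bigr)&\text{if }0<z\le(2\pi/3)^2.
 \end{cases}
\]
\end{theorem}

\begin{proof}
The bar is $[a/2,r)$ by Theorem~\ref{thm:extremal}. Square \eqref{eq:r}, and use \eqref{eq:alpha} and the second identity in \eqref{eq:identities}:
\[
 4\ct^2r=2\ct^2(a/2)\,(1+\cos\alpha)=2\ct^2(a/2)+2\ct(a/2)\ct a=3\ct^2(a/2)-K.
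\]
Adding $4K$ and using the first identity gives $4/\sn^2r=3/\sn^2(a/2)$, which is \eqref{eq:sine}. Since $r\le L/2$, solving for $r$ gives the formula for $p=2r/a$.
\end{proof}

\begin{corollary}\label{cor:increasing}
The length $r(K,a)-a/2$ is strictly increasing in $K$ and in $a$. The function $F$ is continuous and strictly increasing.
\end{corollary}

\begin{proof}
Let $\ell=r(K,a)-a/2$. Taking logarithms in \eqref{eq:sine} gives
\[
 \int_0^{\ell}\ct_K(a/2+s)\,ds=\log\frac2{\sqrt3},
\]
and the integrand is nonnegative because $r\le L/2$. Increasing $K$ or $a$ strictly decreases the integrand. Its integral over $[0,\ell']$ is then less than $\log(2/\sqrt3)$ for every $\ell'\le\ell$ for which it is defined, so the new length exceeds $\ell$.

In particular, $F(z)=2r(z,1)$ is strictly increasing. Continuity follows from the formula for $F$; at $z=0$ one uses that $\sin$, $\sinh$ and their inverses vanish at $0$ with derivative $1$.
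\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) All triangles of diameter $a$ are born at $a/2$. By Theorem~\ref{thm:extremal}, the equilateral ones are therefore the only maximizers of $p$ and of $\ell$. By Theorem~\ref{thm:formula} the maxima are $F(Ka^2)$ and $\frac a2\bigl(F(Ka^2)-1\bigr)$. These are continuous and strictly increasing in $K$ by Corollary~\ref{cor:increasing}.

(b) Part (a) applies to each diameter $a'\in(0,a]$, since $K\le K_a\le K_{a'}$. By Corollary~\ref{cor:increasing}, the length $r(K,a')-a'/2$ is largest at $a'=a$, and so is the ratio $F(Ka'^2)$ when $K\ge0$. When $K<0$, this ratio is less than $F(0)=2/\sqrt3$ and tends to that value as $a'\to0$.
\end{proof}

\begin{remark}\label{rem:range}
Invertibility fails beyond $K_a$. Let $K\ge K_a$. Three equally spaced points on a great circle have diameter $2L/3\le a$ and bar $[L/3,L/2)$. No triangle of smaller diameter has larger $p$ or $\ell$, by Theorem~\ref{thm:main}(b) with $2L/3$ in place of $a$. Nor does any other triangle, because three points always lie in a closed hemisphere, so that $d(T)\le L/2$. Hence, among triangles of diameter at most $a$, the maximum of $p$ is $3/2$ for every $K\ge K_a$. The maximum of $\ell$ is $\pi/(6\sqrt K)$, which decreases through values already taken below $K_a$.
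\end{remark}

\end{document}
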